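# SYNCHRONOUS Q-LEARNING FOR SHORTEST PATHS ON COMPACT SPACES: THE CRITICAL HÖLDER EXPONENT FOR UNIFORM CONVERGENCE WITH STEPSIZE $1/k$ IS $1/e$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study synchronous Q-learning for stochastic shortest path problems whose states and controls range over compact subsets of Euclidean spaces. Every sample map of this algorithm is nonexpansive, which in finite problems leads to boundedness and convergence. We determine how far this conclusion extends. Suppose that the simulator and the cost are $\theta$-Hölder, uniformly in the sample, and that nearly optimal controls lead to termination at a uniform rate. With stepsize $a/k$, the iterates are then bounded with probability 1, and they converge uniformly with probability 1 on every such problem if and only if $\theta\ge e^{-1/a}$. Below this exponent, uniform convergence fails on an uncontrolled problem on $[0,1]$ whose Bellman operator is a contraction of arbitrarily small modulus. Two further results concern nonincreasing, nonsummable stepsizes in $(0,1/2]$ that are $o(1/\log k)$. For Lipschitz data, the critical order of the stepsize is $\sqrt{(\log k)/k}$. If the cost is merely continuous, then for each such stepsize sequence there is a contractive problem on which the Q-factor iterates at a fixed state tend to $-\infty$.

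**Key words.** stochastic approximation, Q-learning, nonexpansive maps, stochastic shortest paths

**AMS subject classifications.** 62L20, 90C40

## 1. Introduction.

This paper concerns the limits of the convergence theory of Q-learning for stochastic shortest path (SSP) problems. The algorithm is due to Watkins (1989). Tsitsiklis (1994) analyzed it for finite SSP problems, assuming bounded iterates when costs may be negative. Abounadi, Bertsekas, and Borkar (2002) removed that assumption by developing a comparison idea of Jaakkola, Jordan, and Singh (1994). Since each sample map is nonexpansive, two runs driven by the same samples never move apart, so one stable run makes all runs stable. Yu and Bertsekas (2013) later proved boundedness for finite problems under total asynchrony.

The comparison of two runs does not involve the dimension. Moreover, Abounadi, Bertsekas, and Borkar (2002, Remark 5.1) allow transitions to be generated by a simulator $f$ fed with independent and identically distributed (i.i.d.) samples, a description that makes sense on any state space. This suggests that their synchronous convergence theorem should extend to the iteration

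$$Q^{k+1}(s,u)=(1-\gamma(k))Q^k(s,u)+\gamma(k)\Big(g(s,u,\xi^k)+\min_{v\in U}Q^k\big(f(s,u,\xi^k),v\big)\Big)\tag{1}$$

when the state $s$ and the control $u$ range over compact sets and $f$ and $g$ are continuous.

We show that the extension is false, and we find the regularity needed to restore it. Let $f$ and $g$ be $\theta$-Hölder, where $0<\theta\le1$, and put

$$t_k=\sum_{j<k}\gamma(j),\qquad \Lambda(t)=\sum_{1\le i\le t}\theta^{-i}.$$

Under the stepsize and termination assumptions of section 2, which allow negative costs and improper policies, we prove uniform convergence with probability 1 (w.p.1) if

$$\gamma(k)\Lambda(t_k)=o(\log t_k).\tag{2}$$

Conversely, we construct a problem on which uniform convergence fails w.p.1 if

$$\liminf_{k\to\infty}\frac{\gamma(k)\Lambda(\lambda_0t_k)}{\log t_k}>0\qquad\text{for some }\lambda_0\in(0,1).\tag{3}$$

For the usual stepsize rules these two conditions leave no gap.

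| Stepsize for large $k$ | Uniform convergence on every $\theta$-Hölder problem |
|---|---|
| $1/(k\log k)$ | for all $\theta$ |
| $a/k$, $a>0$ | if and only if $\theta\ge e^{-1/a}$ |
| $k^{-b}$, $1/2\le b<1$ | if and only if $\theta=1$ |
| $k^{-b}$, $0<b<1/2$ | for no $\theta$ |

The intuition is as follows. A typical term of $Q^k$ has been composed with the simulator about $t_k$ times, so it can depend on about $\Lambda(t_k)$ digits of its argument. The algorithm averages about $1/\gamma(k)$ recent samples. When the digits outnumber the samples, there can be points at which none of these samples reports termination. For $\gamma(k)=1/k$ the two quantities are $k^{\log(1/\theta)}$ and $k$, and they balance at $\theta=1/e$.

The convergence proof has three steps:

1. dominating the error by a homogeneous iteration, in which a suboptimal control acts as partial termination;
2. proving that this iteration contracts over suitable time windows, apart from the error carried by states very close to termination;
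3. controlling that remaining error by a counting process, whose central limit fluctuations settle the critical case.

Several earlier results are close to ours. When each sample map is a strict contraction, convergence reduces to averaging the noise at the fixed point (Szepesvári and Littman (1999), Wainwright (2019)). We borrow this decomposition of the error. Nonexpansive stochastic approximation has been studied in finite dimensions by Bravo and Cominetti (2024) and Tamizholi, Chandak, and Singh (2026), and in Hilbert spaces by Cortild, Cartis, and Peypouquet (2026). Karandikar and Rao (2024) treat contractions in spaces of continuous functions, with additive noise that does not depend on the iterate. Mou et al. (2022) allow Lipschitz sample maps in Banach spaces, but analyze a variance-reduced algorithm under entropy conditions. Kara and Yüksel (2023) and Wang (2026) treat continuous states through quantization and kernel smoothing, respectively. None of these results decides the uniform convergence of (1).

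On the negative side, Ng and Jordan (2000) observed that a sufficiently irregular simulator can prevent Monte Carlo estimates from converging uniformly over a class of policies. In our examples, sample averages converge uniformly for each fixed $Q$, and the irregularity is built up by the iteration itself. Our controlled examples also exploit the bias caused by optimizing over noisy estimates (Thrun and Schwartz (1993)). We know of no earlier threshold in the Hölder exponent.

Our results concern the exact synchronous iteration. In the examples under (3), the error persists at states that approach the termination state, and we do not claim failure at a fixed state. Divergence at a fixed state is obtained in section 5.3, with a cost that is only continuous.

## 2. Assumptions and a preliminary lemma.

Let $S$ and $U$ be compact subsets of Euclidean spaces, equipped with the maximum norm $|\cdot|$. We normalize $S$ to lie in the unit ball, with termination state $0\in S$, and write $z=(s,u)\in Z=S\times U$. The samples $\xi^k$ are i.i.d. The simulator $f(z,\xi)\in S$ and the bounded cost $g(z,\xi)$ are continuous in $z$ and measurable in $\xi$, and both vanish when $s=0$.

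Let $X$ be the space of continuous functions on $Z$ that vanish when $s=0$, with the sup-norm $\|\cdot\|$, and let $X_+$ be its nonnegative cone. Define

$$F(Q,\xi)(z)=g(z,\xi)+\min_vQ(f(z,\xi),v),\qquad T(Q)=E[F(Q,\xi)].$$

Each $F(\cdot,\xi)$ is a nonexpansive map of $X$ into itself. We always take $Q^0\in X$.

ASSUMPTION 2.1. *The stepsizes are nonincreasing, $0<\gamma(k)\le1/2$, $t_k\to\infty$, and $\gamma(k)\log k\to0$.*

ASSUMPTION 2.2. *For some $L\ge2$ and all $z,z',\xi$,*

$$|f(z,\xi)-f(z',\xi)|\le L|z-z'|^\theta,\qquad |g(z,\xi)-g(z',\xi)|\le L|z-z'|^\theta.$$

ASSUMPTION 2.3. *The map $T$ has a fixed point $Q^*\in X$. With $A(s,u)=Q^*(s,u)-\min_vQ^*(s,v)$, there are $\eta,p>0$ and an integer $N\ge1$ with the following property. If $z_0\in Z$ and $\mu_1,\dots,\mu_N:S\to U$ are Borel maps with $A(s,\mu_n(s))\le\eta$ for all $s$, then the trajectory*

$$s_n=f(z_{n-1},\xi^{n-1}),\qquad z_n=(s_n,\mu_n(s_n))$$

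*satisfies $P(s_N=0)\ge p$.*

A *$\theta$-Hölder problem* is one that satisfies Assumptions 2.2 and 2.3. Assumption 2.1 is in force throughout.

*Remark* 2.1. Assumption 2.3 holds if, for some $\alpha<1$,

$$P(f(z,\xi)\ne0)\le\alpha\qquad\forall\,z,\tag{4}$$

since $T$ is then an $\alpha$-contraction of $X$. It also holds for finite problems in which some policy is proper and each improper policy has infinite cost from some state. To see this, take $\eta$ below every positive value of $A$. The stationary policies that use only minimizing controls are all proper, and this implies uniform termination (Bertsekas and Tsitsiklis (1991)).

Let $\pi_{j,k}=\prod_{i=j}^{k-1}(1-\gamma(i))$, so that $e^{-2(t_k-t_j)}\le\pi_{j,k}\le e^{-(t_k-t_j)}$. A recursion $x^{k+1}=(1-\gamma(k))x^k+\gamma(k)y^k$ has the solution

$$x^k=\pi_{l,k}x^l+\sum_{j=l}^{k-1}\gamma(j)\pi_{j+1,k}\,y^j,\tag{5}$$

in which the weights sum to 1. We use (5) for inequalities as well. The letters $C$ and $c$ denote positive constants that may change from line to line.

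We also use the inequality of Hoeffding (1963). If independent, zero mean variables have ranges of lengths $c_1,\dots,c_n$, then the probability that one of their partial sums exceeds $x>0$ is at most $\exp(-2x^2/\sum c_j^2)$. It gives the following standard fact.

LEMMA 2.1. *If $y^k$ are bounded i.i.d. real variables, then $\sum_{j<k}\gamma(j)\pi_{j+1,k}y^j\to E[y^0]$ w.p.1.*

*Proof.* We may assume $E[y^0]=0$ and $|y^0|\le1$. Fix $\tau,\epsilon>0$. The probability that $|\sum_{j=l}^{i-1}\gamma(j)y^j|>\epsilon$ for some $i$ with $t_i-t_l\le\tau+1$ is at most $2e^{-c/\gamma(l)}$. This is summable in $l$, so w.p.1 the event occurs for only finitely many $l$. For large $k$, choose $l$ with $\tau\le t_k-t_l\le\tau+1$. The terms with $j<l$ contribute at most $e^{-\tau}$ in absolute value. The others contribute at most $2\epsilon$, by summation by parts. Now let $\tau\to\infty$ and $\epsilon\to0$. □

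## 3. Analysis of the comparison iteration.

In this section we fix a $\theta$-Hölder problem and an integer $B\ge1$. Constants may depend on both. Put $\chi=e^{-A/B}$, and for continuous $R\ge0$ define

$$M_\xi R(z)=\max_v\,(\chi R)(f(z,\xi),v),\qquad \bar MR=E[M_\xi R].$$

Write $M_k=M_{\xi^k}$, and let

$$H_kR=(1-\gamma(k))R+\gamma(k)M_kR,\qquad H_{j,k}=H_{k-1}\cdots H_j.$$

These maps preserve $X_+$ and do not increase the norm. They are monotone, positively homogeneous, and subadditive.

We measure closeness to termination on the scale $r_m=L^{-\Lambda(m)}$, $m\ge0$. Note that $Lr_m^\theta=r_{m-1}$ and $r_m\le r_{m-1}/2$. Thus $f(\cdot,\xi)$ sends points at distance at most $r_m$ to points at distance at most $r_{m-1}$. For $R\in X$, let

$$[R]_m=\sup\{|R(s,u)|:|s|\le r_m\},$$

with $[R]_m=\|R\|$ for $m\le0$. Then $[R]_m$ decreases to 0 as $m\to\infty$, and $[M_\xi R]_m\le[R]_{m-1}$ for $R\in X_+$. Induction on $k$ gives

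$$[H_{j,k}R]_m\le \mathbb E\,[R]_{m-\nu_{j,k}}.\tag{6}$$

Here $\nu_{j,k}$ is a sum of auxiliary independent Bernoulli variables with means $\gamma(j),\dots,\gamma(k-1)$, and $\mathbb E$ averages over these variables only. Inequality (6) holds for every sequence of samples.

LEMMA 3.1. *There are $\rho,\beta\in(0,1)$ such that $\|\bar M^NR\|\le\rho\|R\|$ for all $R\in X_+$, and*

$$[F(Q^*,\xi)-Q^*]_m\le C\beta^m\qquad\forall\,m,\xi.$$

*Proof.* Choose Borel maps $\mu_n$ such that $\mu_n(s)$ maximizes $(\chi\bar M^{N-n}R)(s,\cdot)$. Such maps exist because the functions are continuous and $U$ is compact. Along the corresponding trajectory,

$$\bar M^NR(z_0)=E[\chi(z_1)\cdots\chi(z_N)R(z_N)].$$

Run a second trajectory with the same samples, replacing $\mu_n(s)$ by a Borel minimizer of $Q^*(s,\cdot)$ wherever $A(s,\mu_n(s))>\eta$. It terminates by time $N$ with probability at least $p$. On that event, either the two trajectories coincide and $R(z_N)=0$, or some factor $\chi(z_n)$ is less than $e^{-\eta/B}$. Hence we may take $\rho=1-p+pe^{-\eta/B}$.

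Next let $b=[R]_{m-N}$ and split $R=\min(R,b)+(R-b)^+$. Since $[\bar M^N(R-b)^+]_m=0$, we get $[\bar M^NR]_m\le\rho[R]_{m-N}$.

Since $\chi=1$ at minimizing controls, Bellman's equation gives $|Q^*|\le E|g|+\bar M|Q^*|$. Also $[g(\cdot,\xi)]_m\le C2^{-m}$. Iterating $N$ times, we obtain

$$[Q^*]_m\le C2^{-m}+\rho[Q^*]_{m-N}.$$

Hence $[Q^*]_m\le C\beta^m$ whenever $\max(1/2,\rho^{1/N})<\beta<1$. Finally, $[F(Q^*,\xi)]_m\le[g(\cdot,\xi)]_m+[Q^*]_{m-1}$. □

Put $\epsilon=(1-\rho)/(2N)$, and define the deterministic functions

$$h_{m,0}(s,u)=\min(1,|s|/r_m),\qquad h_{m,n}=\bar M^nh_{m,0}.$$

They take values in $[0,1]$, and $h_{m,N}\le\rho$.

LEMMA 3.2. *There is a constant $K\ge1$ such that w.p.1 the following holds for all large $k$. If $m\ge1$, $0\le n<N$, and $t_l-t_k\ge K(1+\gamma(k)\Lambda(m))$, then*

$$\sum_{j=k}^{l-1}\gamma(j)M_jh_{m,n}\le(t_l-t_k)(h_{m,n+1}+\epsilon)\qquad\text{on }Z.$$

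*Proof.* Let $\omega(R,i)=\sup\{|R(z)-R(z')|:|z-z'|\le r_i\}$. For $0\le R\le1$ we have

$$\omega(M_\xi R,i+1)\le\omega(R,i)+\omega(\chi,i),$$

and likewise for $\bar M$. Moreover, $\omega(h_{m,0},m+i)\le2^{-i}$. Fix $i$ with $2^{-i}+N\omega(\chi,i)\le\epsilon/8$. Then each function $G_j=M_jh_{m,n}-h_{m,n+1}$ varies by at most $\epsilon/4$ over distances up to $r_{m+i+N}$. Since $\Lambda(m+i+N)\le C\Lambda(m)$, the set $Z$ has a net of this mesh with at most $e^{C_1\Lambda(m)}$ points.

Let $b=C_2(\Lambda(m)+\log k)$, where $C_2=(C_1+2)/\epsilon$. At each net point, Hoeffding's inequality gives

$$P\Big(\sum_{j=k}^{k+q-1}G_j>\frac{q\epsilon}4+b\Big)\le\exp\Big(-\frac{q\epsilon^2}8-\epsilon b\Big).$$

Because $\Lambda(m)\ge m$, the sum of these bounds over the net and over $q,m,n$ is $O(k^{-2})$. By the Borel–Cantelli lemma, for large $k$ all partial sums of $G_j-\epsilon/2$ starting at $k$ are at most $b$ throughout $Z$. The stepsizes are nonincreasing, so summation by parts gives

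$$\sum_{j=k}^{l-1}\gamma(j)(G_j-\epsilon/2)\le\gamma(k)b\le C_2(1+\gamma(k)\Lambda(m))$$

for large $k$. Take $K=2C_2/\epsilon$. □

The next lemma is the main estimate. It shows that the error contracts toward any bound that holds near the termination state.

LEMMA 3.3. *There is a constant $K_1$ such that w.p.1 the following holds for all large $k$ and all $m\ge1$. Put $\tau=K_1(1+\gamma(k)\Lambda(m))$. There is an index $l$, depending only on $k$ and $m$, with $1\le t_l-t_k\le\tau$, such that*

$$(\|H_{k,l}R\|-b)^+\le(1-e^{-\tau})(\|R\|-b)^+$$

*whenever $R\in X_+$ and $[H_{k,j}R]_m\le b$ for $k\le j\le l$.*

*Proof.* Let $\sigma=K(1+\gamma(k)\Lambda(m))$. Choose $k=k_0<\dots<k_N=l$ with $\sigma\le t_{k_{n+1}}-t_{k_n}\le2\sigma$. Lemma 3.2 applies on each of these intervals. Put $\pi=\pi_{k,l}\ge e^{-4N\sigma}$.

We may assume $\|R\|>b$. The functions $Y^j=(H_{k,j}R-b)^+/(\|R\|-b)$ satisfy $Y^{j+1}\le H_jY^j$. For $k\le j\le l$ they are at most 1 and vanish where $|s|\le r_m$, so $Y^j\le h_{m,0}$. This is the case $n=0$ of the claim

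$$1-Y^j\ge\pi^n(1-n\epsilon-h_{m,n}),\qquad k_n\le j\le l.\tag{7}$$

Suppose (7) holds for some $n<N$. The properties of $M_j$ give

$$1-M_jY^j\ge\pi^n(1-n\epsilon-M_jh_{m,n}),\qquad k_n\le j\le l.$$

Also, $1-Y^k$ and all the functions $1-M_jY^j$ are nonnegative. Therefore (5) yields, for $k_{n+1}\le i\le l$,

$$1-Y^i\ge\pi\sum_{j=k_n}^{k_{n+1}-1}\gamma(j)(1-M_jY^j)\ge\pi^{n+1}(t_{k_{n+1}}-t_{k_n})\big(1-(n+1)\epsilon-h_{m,n+1}\big)^+.$$

Since $t_{k_{n+1}}-t_{k_n}\ge1$, this proves (7) for $n+1$. At $n=N$ we obtain

$$1-Y^l\ge e^{-4N^2\sigma}(1-\rho)/2.$$

The lemma follows with $K_1=4N^2K+\log(2/(1-\rho))$. □

We call $[k,l]$ a *window of level $m$*. Our first application concerns perturbations that decay geometrically near termination. It requires only

$$\gamma(k)\Lambda(\sqrt{t_k})\to0.\tag{8}$$

Condition (2) implies (8), because $\Lambda(m)/m$ is nondecreasing on the positive integers.

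LEMMA 3.4. *Assume (8). W.p.1, for all large $j$, all $k\ge j$, and all $R\in X_+$ satisfying $[R]_i\le\beta^i$ for every $i$,*

$$\|H_{j,k}R\|\le C\big(e^{-c(t_k-t_j)}+e^{-c\sqrt{t_j}}\big).$$

*Proof.* Let $m=\lfloor\sqrt{t_j}\rfloor$. By (6),

$$[H_{j,k}R]_m\le\beta^m\,\mathbb E\,\beta^{-\nu_{j,k}}\le\beta^me^{(t_k-t_j)/\beta}.$$

This is at most $\beta^{m/2}$ as long as $t_k-t_j\le c_1m$, where $c_1=(\beta/2)\log(1/\beta)$. In this range, apply Lemma 3.3 to consecutive windows of level $m$. By (8), each has $\tau\le2K_1$. Hence

$$\|H_{j,k}R\|\le\beta^{m/2}+Ce^{-c(t_k-t_j)}.$$

For larger $k$, use the bound at the last index of this range, together with the fact that $\|H_{j,k}R\|$ is nonincreasing in $k$. □

LEMMA 3.5. *Assume (2). W.p.1, $\lim_{k\to\infty}\|H_{j,k}R\|=0$ for every $j$ and every $R\in X_+$.*

*Proof.* Fix a sample path for which Lemma 3.3 holds, and fix $j$ and $R\ne0$. Starting at a large index $k_1\ge j$, form consecutive windows $[k_n,k_{n+1}]$ of levels $m_n=\lfloor t_{k_n}\rfloor$. By (2), their parameters satisfy $\tau_n=o(\log t_{k_n})$. Since $t_{k_{n+1}}\le t_{k_n}+\tau_n$, we have $t_{k_n}=O(n^2)$. Thus $\tau_n=o(\log n)$ and

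$$\sum_ne^{-\tau_n}=\infty.\tag{9}$$

The variable $\nu_{j,k_{n+1}}$ has mean $m_n+o(\sqrt{m_n})$ and variance asymptotic to $m_n$. By the central limit theorem, for each fixed $i$ the probability that $m_n-\nu_{j,k_{n+1}}\ge i$ tends to $1/2$. Since $[R]_i\to0$, inequality (6) shows that for large $n$,

$$[H_{j,k}R]_{m_n}\le\tfrac23\|R\|,\qquad k_n\le k\le k_{n+1}.$$

By Lemma 3.3 and (9), the limit $\Delta=\lim_k\|H_{j,k}R\|$ is at most $\frac23\|R\|$. Apply the same conclusion to $H_{j,j'}R$, starting at time $j'$. It gives $\Delta\le\frac23\|H_{j,j'}R\|$. Letting $j'\to\infty$, we get $\Delta\le\frac23\Delta$, so $\Delta=0$. □

## 4. Boundedness and convergence theorems.

We now transfer these estimates to (1). Define the averaged noise at the fixed point by

$$W^0=0,\qquad W^{k+1}=(1-\gamma(k))W^k+\gamma(k)\big(F(Q^*,\xi^k)-Q^*\big).$$

The functions $W^k$ are equicontinuous, by Assumption 2.2. Applying Lemma 2.1 on a countable dense subset of $Z$ therefore gives $\|W^k\|\to0$ w.p.1. We fix a sample path on which this holds and on which the lemmas of section 3 hold for every integer $B$.

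LEMMA 4.1. *Assume (8), and fix $B$. There are numbers $\varepsilon_i\to0$ with the following property. Let $\{\hat Q^k\}_{k\ge i}\subset X$ satisfy (1), and put $D^k=\hat Q^k-Q^*-W^k$. If $\|\hat Q^j-Q^*\|\le B$ for $i\le j<k$, then*

$$\|\hat Q^k-Q^*\|\le\big\|H_{i,k}|D^i|\big\|+\varepsilon_i.$$

*Proof.* If $\|G\|\le B$, then

$$A+G\ge-|G|(1-A/B)\ge-\chi|G|.$$

At a control where $A=0$ we also have $A+G\le\chi|G|$. It follows that $|F(Q^*+G,\xi)-F(Q^*,\xi)|\le M_\xi|G|$. Hence, for $i\le j<k$,

$$|D^{j+1}|\le H_j|D^j|+\gamma(j)M_j|W^j|.$$

Monotonicity, subadditivity, and homogeneity give

$$\|D^k\|\le\big\|H_{i,k}|D^i|\big\|+\sum_{j=i}^{k-1}\gamma(j)\big\|H_{j+1,k}M_j|W^j|\big\|.\tag{10}$$

Let $\delta_i=\sup_{j\ge i}\|W^j\|$. By Lemma 3.1, $[M_j|W^j|]_m\le C\beta^m$. For large $i$, Lemma 3.4 therefore bounds the norm inside the sum by

$$\min\big(\delta_i,\,Ce^{-c(t_k-t_{j+1})}\big)+Ce^{-c\sqrt{t_{j+1}}}.$$

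Bound the minimum by the geometric mean, and compare the sums with integrals. The sum in (10) is then at most $C\sqrt{\delta_i}+C\int_{t_i}^\infty e^{-c\sqrt t}\,dt$, uniformly in $k$. Adding $\delta_i$ gives $\varepsilon_i$. For the finitely many remaining $i$, take $\varepsilon_i=\infty$. □

PROPOSITION 4.1. *Let Assumptions 2.1–2.3 hold. Under (8), the sequence $\{Q^k\}$ is bounded w.p.1. Under (2), $\|Q^k-Q^*\|\to0$ w.p.1.*

*Proof.* Take $B=1$, choose $i$ with $\varepsilon_i\le1$, and start an auxiliary run at $\hat Q^i=Q^*+W^i$. Then $D^i=0$, and Lemma 4.1 gives $\|\hat Q^k-Q^*\|\le1$ for all $k\ge i$, by induction. Nonexpansiveness gives $\|Q^k-\hat Q^k\|\le\|Q^i-\hat Q^i\|$, so $\{Q^k\}$ is bounded. This last step is the comparison used by Abounadi, Bertsekas, and Borkar (2002, Lemma 2.1).

Now choose an integer $B\ge\sup_k\|Q^k-Q^*\|$, and apply Lemma 4.1 to $Q^k$ itself. Under (2), Lemma 3.5 gives $\limsup_k\|Q^k-Q^*\|\le\varepsilon_i$ for every $i$. Let $i\to\infty$. □

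## 5. Analysis of the counterexamples.

Fix $\alpha\in(0,1)$. All the examples have $S=[0,1]$, start from $Q^0=0$, and satisfy (4). In particular, the ODE $\dot Q=T(Q)-Q$ is globally exponentially stable.

The first two examples use the cost

$$g(s,u,\xi)=s-f(s,u,\xi).\tag{11}$$

Then $Q^*(s,u)=s$, and $F(Q^*,\xi)=Q^*$ for every $\xi$, so there is no noise at the solution. The error $R^k=Q^*-Q^k$ satisfies

$$R^0(s,u)=s,\qquad R^{k+1}(z)=(1-\gamma(k))R^k(z)+\gamma(k)\max_vR^k(f(z,\xi^k),v).\tag{12}$$

Thus $R^k(s,u)\ge\pi_{0,k}s$, and $\|R^k\|$ is nonincreasing.

The error will be passed along a sequence of states tending to 0. The next lemma shows that a positive amount survives if it has to advance by fewer than one state per unit of $t_k$. Fix $\lambda\in(0,1)$ and put $d_k=\lceil\lambda t_k\rceil$. For large $k$, let $\ell(k)$ be the largest index $l$ with $t_k-t_l\ge3\log t_k$. Then, for large $k$,

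$$\ell(k)\to\infty,\qquad\pi_{\ell(k),k}\le t_k^{-3},\qquad k-\ell(k)\le\frac{4\log t_k}{\gamma(k)}.\tag{13}$$

LEMMA 5.1. *Let $v_k(m)$, $k,m\ge0$, be positive numbers. Suppose that, for all large $k$ and all $m\ge d_k$,*

$$v_k(m)\ge\sum_{j=\ell(k)}^{k-1}\gamma(j)\pi_{j+1,k}\,v_j\big(\max(m-1,d_j)\big).\tag{14}$$

*Then $\liminf_kv_k(d_k)>0$.*

*Proof.* Choose $\kappa>0$ with $1-e^{-\kappa}>\kappa\lambda$. Define

$$q_k=\prod_{j<k}\big(1-\gamma(j)(1-e^{-\kappa})\big),\qquad \sigma_k=\sum_{j\ge k}\gamma(j)\big((1+t_j)^{-2}+e^{\kappa d_j}q_j\big).$$

We have $e^{\kappa d_k}q_k\le Ce^{-ct_k}$, so $\sigma_k$ is finite and tends to 0. Put

$$\varphi_k(m)=1+\sigma_k-e^{\kappa m}q_k.$$

Then $\varphi_k(d_k)\to1$. Using $e^{\kappa\max(m-1,d_k)}\le e^{\kappa(m-1)}+e^{\kappa d_k}$, we find

$$\varphi_{k+1}(m)\le(1-\gamma(k))\varphi_k(m)+\gamma(k)\Big(\varphi_k\big(\max(m-1,d_k)\big)-(1+t_k)^{-2}\Big).$$

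Apply (5) from time $\ell(k)$. The initial term is at most $(1+\sigma_0)t_k^{-3}$, while the subtracted terms total at least $(1-t_k^{-3})(1+t_k)^{-2}$. Hence $\varphi$ satisfies the reverse of inequality (14) for large $k$.

Choose $k_0$ so that both inequalities hold for $k\ge k_0$. Only finitely many pairs $(j,m)$ with $j<k_0$ and $m\ge0$ have $\varphi_j(m)>0$. Thus there is $c>0$ with $v_j(m)\ge c\varphi_j(m)$ for all $j<k_0$ and all $m$. By induction, $v_k(m)\ge c\varphi_k(m)$ for all $k$ and all $m\ge d_k$. Take $m=d_k$. □

The simulators are built from tents. The *tent* with center $y$, radius $r$, and height $h$ is the function $h(1-|z-y|/r)^+$. Its $\theta$-Hölder constant is at most $hr^{-\theta}$. A supremum of tents inherits any common bound on these constants.

### 5.1. The Hölder case.

Here a single control suffices, so the error recursion (12) is linear.

PROPOSITION 5.1. *Let $\theta<1$. There is an uncontrolled $\theta$-Hölder problem, with $L=5$ and satisfying (4), such that $\lim_k\|Q^k-Q^*\|>0$ w.p.1 for every stepsize sequence satisfying Assumption 2.1 and (3).*

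*Proof.* We first construct the problem. For $m\ge1$, put

$$b_m=2^{\lceil\theta^{-m}/m^2\rceil},\qquad n_m=b_1\cdots b_m,\qquad s_m=n_ms_{m-1}^{1/\theta},$$

with $n_0=1$ and with $s_0\in(0,1)$ to be chosen. The series

$$\Gamma=\sum_{m\ge1}\theta^m\log n_m=\frac1{1-\theta}\sum_{m\ge1}\theta^m\log b_m$$

converges. With $x=\log(1/s_0)$, the recursion gives $x-\Gamma\le\theta^m\log(1/s_m)\le x$. Therefore $\log(s_{m-1}/s_m)\ge\theta^{-m}((1-\theta)x-\Gamma)$. Choose $s_0$ so small that $s_m\le s_{m-1}/2$ for all $m$.

Divide $[s_m/2,s_m]$ into $n_m$ equal intervals, and let $S_m$ be the set of their midpoints. Arrange these points in a tree in which each point of $S_{m-1}$ has $b_m$ children in $S_m$. A sample $\xi$ assigns independent marks $\xi_y$ to the points $y\in S_m$, $m\ge1$:

$$\xi_y=\begin{cases}0&\text{with probability }1-\alpha,\\ y&\text{with probability }\alpha/2,\\ \text{the parent of }y&\text{with probability }\alpha/2.\end{cases}$$

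Let $f(\cdot,\xi)$ be the supremum of the tents with centers $y\in S_m$, $m\ge1$, radii $s_m/(4n_m)$, and heights $\xi_y$. Their open bases are disjoint, so $f(y,\xi)=\xi_y$ and (4) holds. The heights at level $m$ are at most $s_{m-1}=(s_m/n_m)^\theta$, so $f$ has Hölder constant at most 4. With the cost (11), we may take $L=5$.

Now suppose that (3) holds, and take $\lambda\in(\lambda_0,1)$. Let $J_m$ be the number of indices $j$ with $d_j\le m$. For large $k$, monotonicity of the stepsizes and (3) give

$$k\le t_k/\gamma(k)\le t_k\Lambda(\lambda_0t_k).$$

Apply this to $k=J_m-1$, for which $t_k\le m/\lambda$. We obtain

$$J_m=O\big(m\theta^{-m\lambda_0/\lambda}\big)=o(\log b_m).\tag{15}$$

Call $y\in S_m$ *good* if $\xi^j_y$ is the parent of $y$ whenever $d_j<m$, and $\xi^j_y=y$ whenever $d_j=m$. Different points are good independently, and a point of $S_m$ is good with probability $(\alpha/2)^{J_m}$.

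Let $y_0$ be the root. Let $y_m$ be the smallest good child of $y_{m-1}$ if there is one, and its smallest child otherwise. Since $y_{m-1}$ depends only on marks at earlier levels,

$$P(y_m\text{ is not good})\le\exp\big(-b_m(\alpha/2)^{J_m}\big).$$

By (15), this is at most $\exp(-\sqrt{b_m})$ for large $m$, which is summable. Hence w.p.1 all but finitely many $y_m$ are good.

For large $k$, all $m\ge d_k$, and all $j<k$, we therefore have $f(y_m,\xi^j)=y_{\max(m-1,d_j)}$. By (5) and (12), the numbers $v_k(m)=R^k(y_m)$ satisfy (14). Lemma 5.1 completes the proof. □

### 5.2. The Lipschitz case.

We now use a continuum of controls, so that a different control can fit the recent samples at each time. Let $U=[0,1]$, fix an integer $b\ge2$, and put $s_m=b^{-m}$. The *centers of level* $m\ge1$ are the points $(s_m,is_m)$, $1\le i\le b^m$. A sample assigns independent marks to the centers. At level $m$ the marks are $0$, $s_m$, and $s_{m-1}$, with probabilities $1-\alpha$, $\alpha/2$, and $\alpha/2$.

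Let $f(\cdot,\xi)$ be the supremum of the tents at these centers, with radii $s_m/3$ and with the marks as heights. The open bases are disjoint. Thus (4) holds, and $f$ is Lipschitz with constant $3b$.

PROPOSITION 5.2. *Let $\theta=1$, and let the stepsizes satisfy Assumption 2.1 and (3). If $b$ is large enough, then this simulator and the cost (11) give $\lim_k\|Q^k-Q^*\|>0$ w.p.1.*

*Proof.* By (3), there is $c_0>0$ with $\gamma(k)t_k\ge c_0\log t_k$ for large $k$. Take $\lambda=1/2$ and $b\ge2(2/\alpha)^{8/c_0}$. By (13), $k-\ell(k)\le8d_k/c_0$ for large $k$.

For $m\ge d_k$, consider the event that no center of level $m$ has the mark $s_{\max(m-1,d_j)}$ at every time $j$ with $\ell(k)\le j<k$. Its probability is at most

$$\exp\big(-b^m(\alpha/2)^{8m/c_0}\big)\le\exp(-2^m).$$

For large $k$ we have $k\le t_k/\gamma(k)\le t_k^2$, so $d_k\ge\sqrt k/2$. These probabilities are therefore summable over $k$ and $m\ge d_k$.

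Thus w.p.1 a center with the required marks exists for all large $k$ and all $m\ge d_k$. Applying (5) to (12) at that center shows that $v_k(m)=\max_uR^k(s_m,u)$ satisfies (14). The result follows from Lemma 5.1. □

### 5.3. Unbounded iterates for continuous costs.

The preceding iterates are bounded. Once the cost is allowed an arbitrary modulus of continuity, boundedness fails as well.

PROPOSITION 5.3. *For every stepsize sequence satisfying Assumption 2.1, there is a problem with $S=U=[0,1]$, a Lipschitz simulator satisfying (4), and a deterministic continuous cost $g(s)\in[-1,0]$, such that w.p.1*

$$Q^k(1,u)\to-\infty\qquad\forall\,u.$$

*Proof.* Use the simulator of section 5.2 with $b=2$. It vanishes for $s\ge2/3$. Add to each sample an independent index $\iota$, with $P(\iota=0)=1-\alpha$ and $P(\iota=i)=\alpha2^{-i}$ for $i\ge1$. Given levels $1\le m_1<m_2<\cdots$, redefine $f$ for $s\ge2/3$ as $(3s-2)s_{m_\iota}$ if $\iota\ge1$, and as 0 otherwise. The simulator remains Lipschitz and satisfies (4). Choose a continuous $g$ with values in $[-1,0]$, $g(0)=0$, and $g(s_{m_i})=-2^{-i}$. Then $Q^k\le0$ for all $k$.

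It remains to choose the levels. With $I(\cdot)$ denoting the indicator function, put

$$Y_i^k=\sum_{j<k}\gamma(j)\pi_{j+1,k}\,t_j\,I(\iota^j=i).$$

These variables do not depend on the levels. Since $t_j\to\infty$, Lemma 2.1 implies that $Y_i^k\to\infty$ w.p.1 for each $i\ge1$. Choose $k_1<k_2<\cdots$ such that

$$P\big(Y_i^k\ge4^i\text{ for all }k\ge k_i\big)\ge1-2^{-i}.$$

Then choose the $m_i$ so large that $\exp(-2^{m_i}(\alpha/2)^{k_{i+1}})\le2^{-i}$. With probability at least $1-2^{-i}$, some center $z$ of level $m_i$ has the mark $s_{m_i}$ at all times $j<k_{i+1}$. At such a center, (1) gives

$$Q^{j+1}(z)\le Q^j(z)-2^{-i}\gamma(j),$$

so $\min_vQ^j(s_{m_i},v)\le-2^{-i}t_j$ for $j\le k_{i+1}$.

By the Borel–Cantelli lemma, w.p.1 both events occur for all large $i$. For these $i$, formula (5) gives

$$Q^k(1,u)\le-2^{-i}Y_i^k\le-2^i,\qquad k_i\le k\le k_{i+1}.\qquad\square$$

## 6. The thresholds and some extensions.

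We can now combine the two sides. Call a stepsize sequence *$\theta$-convergent* if $\|Q^k-Q^*\|\to0$ w.p.1 for every $\theta$-Hölder problem and every $Q^0\in X$.

PROPOSITION 6.1. *Let Assumption 2.1 hold. The stepsizes are $\theta$-convergent under (2), and are not $\theta$-convergent under (3). In particular:*

1. *If $\gamma(k)=a/k$ for large $k$, then the iterates are bounded w.p.1 on every $\theta$-Hölder problem, and the stepsizes are $\theta$-convergent if and only if $\theta\ge e^{-1/a}$.*
2. *The stepsizes are 1-convergent if $\gamma(k)\sqrt{k/\log k}\to0$, and are not 1-convergent if this quantity is bounded away from 0.*
3. *If $\gamma(k)=k^{-b}$ for large $k$, where $0<b<1$, then the stepsizes are $\theta$-convergent if and only if $\theta=1$ and $b\ge1/2$.*
4. *If $\gamma(k)=1/(k\log k)$ for large $k$, then the stepsizes are $\theta$-convergent for all $\theta$.*

*Proof.* The first assertion follows from Propositions 4.1, 5.1, and 5.2.

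In case 1 we have $t_k=a\log k+O(1)$, so (8) holds for every $\theta$. For $\theta<1$ and $\lambda>0$, the quantity $\gamma(k)\Lambda(\lambda t_k)$ is of exact order $k^{\lambda a\log(1/\theta)-1}$. Hence (2) holds if $a\log(1/\theta)\le1$, and (3) holds otherwise. For $\theta=1$, condition (2) is immediate.

In case 2, suppose first that $\gamma(k)=o(\sqrt{(\log k)/k})$. Then $\gamma(k)t_k=o(\log k)$, which gives (2) along the indices with $t_k\ge k^{1/4}$. Along the other indices, $\gamma(k)t_k\to0$. If instead $\gamma(k)\ge c\sqrt{(\log k)/k}$, then $\gamma(k)t_k\ge k\gamma(k)^2\ge c^2\log t_k$, which gives (3).

In case 3, $t_k$ grows as a power of $k$, so (3) holds for every $\theta<1$. For $\theta=1$, use case 2. In case 4, $\Lambda(t_k)$ is bounded by a power of $\log k$, so (2) holds. □

We close with three observations on the scope of the examples.

First, convergence is not determined by the transition probabilities and costs. In sections 5.1 and 5.2, let a single three-valued draw choose the type of mark at all centers. For each $z$ the distribution of $(f(z,\xi),g(z,\xi))$ is unchanged, and so is the Hölder bound. But now $f(\cdot,\xi^k)\equiv0$ with probability $1-\alpha$, and at such a step $R^{k+1}=(1-\gamma(k))R^k$. The stepsizes at these steps have infinite sum w.p.1, so $\|R^k\|\to0$.

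Second, an explicit discount factor removes the threshold. Suppose the minimum in (1) is multiplied by $\alpha$, and define $Q^*$, $W^k$, and $D^k$ for this discounted iteration. The argument of Szepesvári and Littman (1999) and Wainwright (2019) gives

$$\|D^{k+1}\|\le\big(1-(1-\alpha)\gamma(k)\big)\|D^k\|+\alpha\gamma(k)\|W^k\|.$$

Uniform convergence follows from Assumptions 2.1 and 2.2, for every $\theta$. On compact spaces, replacing a discount factor by simulated termination can thus change whether the algorithm converges.

Third, the examples also apply to the span seminorm considered by Abounadi, Bertsekas, and Borkar (2002, section 6). Since $F(\cdot,\xi)$ commutes with the addition of constants, subtracting a scalar offset at each step changes $Q^k$ only by a constant. Since $Q^k-Q^*$ vanishes at $s=0$, its span is at least its sup-norm. No such normalization repairs any of the three examples.

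## 7. Conclusions.

The convergence theorem for synchronous SSP Q-learning extends to compact Euclidean spaces, with negative costs and improper policies, when nearly optimal controls terminate uniformly and the stepsizes are matched to the regularity of the data. For stepsize $1/k$, the least Hölder exponent that guarantees uniform convergence is $1/e$. Below this exponent, the sample maps can be nonexpansive, the ODE exponentially stable, and the iterates bounded, while uniform convergence still fails w.p.1. With merely continuous costs, no stepsize sequence satisfying Assumption 2.1 guarantees even boundedness. Conditions (2) and (3) settle the standard stepsize rules, although they do not classify every nonincreasing sequence.
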